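# Optimal Guarantees for Maximizing Agreements in Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the approximation threshold for maximizing agreements in chromatic correlation clustering, a problem proposed by Anava, Avigdor-Elgrabli and Gamzu. Unless NP ⊆ BPP, the threshold is $1/2$.

Our main contribution is a randomized polynomial-time $(1/2-\varepsilon)$-approximation for arbitrary graphs with nonnegative weights and any number of colors. It applies to every pairwise labeling problem with nonnegative rewards in which a pair earns a label-dependent reward for agreeing and a label-independent reward for disagreeing. The algorithm rounds a semidefinite program with smoothly correlated exponential clocks. A ratio of $1/2+\varepsilon$ is NP-hard, even on unweighted complete graphs.

For unweighted complete graphs on $n$ nodes, we also locate the number of colors at which the problem becomes hard. For every fixed $\delta>0$, there is a randomized polynomial-time approximation scheme for up to $(\log n)^{1-\delta}$ colors. Under the randomized Exponential Time Hypothesis, the threshold is already $1/2$ with $(\log n)^{1+\delta}$ colors.

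## Categories and Subject Descriptors

F.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

## Keywords

Approximation threshold; Edge-colored graphs; Potts model; Semidefinite programming

## 1. INTRODUCTION

In *correlation clustering* [4], pairs of objects are marked as similar or dissimilar, and one seeks a partition that respects these marks. Many networks also record the type of each similarity: two people may be relatives, colleagues or classmates. *Chromatic correlation clustering*, introduced by Bonchi et al. [6], represents these types by colors and asks for one color to explain each cluster.

The basic question about this model is how much harder the colors make it. For minimizing disagreements, Anava, Avigdor-Elgrabli and Gamzu [2] showed that they cost at most a constant factor. Their reduction first fixes a color for each node and then clusters each color class. They closed by proposing the study of the maximization variant.

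We show that colors change this variant completely. With one color, complete graphs admit an approximation scheme [4]. With many colors, even the first stage, choosing the node colors, must lose a factor of 2. This leaves no slack for a second stage: an optimal algorithm has to separate dissimilar nodes without any further loss on similar ones. We achieve this by choosing colors and clusters in a single random experiment.

### 1.1 Problem definition

An instance consists of a set $L$ of colors, a negative color $\lambda\notin L$, and a graph $G=(V,E)$ on $n$ nodes with nonnegative edge weights and a coloring $\chi:E\to L\cup\{\lambda\}$. A solution partitions $V$ into clusters and gives each cluster a color from $L$. An edge of color $c\in L$ *agrees* if it lies inside a cluster of color $c$. A $\lambda$-edge agrees if its endpoints are in different clusters. In **Max-CCC**, the goal is to maximize the weight of the agreeing edges.

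Our main algorithm solves a more general problem, which we call **Max-Potts**. The input has a set $Q$ of at least two labels and nonnegative rewards $w_v^c$, $w_{uv}^c$ and $w_{uv}^{\ne}$. The goal is to find $\ell:V\to Q$ that maximizes

$$\sum_v w_v^{\ell(v)}+\sum_{uv:\ \ell(u)=\ell(v)}w_{uv}^{\ell(u)}+\sum_{uv:\ \ell(u)\ne\ell(v)}w_{uv}^{\ne}.$$

Max-CCC is the special case with $Q=L\times[n]$, where the label $(c,i)$ names the $i$th cluster of color $c$. An edge of color $c$ rewards equality in each label $(c,i)$, and a $\lambda$-edge rewards inequality. Using fewer copies of a color imposes a budget on its number of clusters. We write OPT for the optimal value. Guarantees of randomized algorithms are in expectation.

### 1.2 Our results

- **An optimal algorithm.** We give a randomized $(1/2-\varepsilon)$-approximation for Max-Potts, in time polynomial in the input size and $1/\varepsilon$ (Theorem 2.7). It covers weighted Max-CCC on arbitrary graphs, with or without per-color cluster budgets. The rounding preserves all node marginals, and it earns each pairwise reward with at least half of its fractional probability (Theorem 2.6).

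- **A scheme for few colors.** For Max-CCC on unweighted complete graphs, we give a randomized $(1-\varepsilon)$-approximation in time $2^{O(\varepsilon^{-4}|L|\log^2(|L|/\varepsilon))}n^2$ (Theorem 2.10).

- **Matching lower bounds.** A ratio of $1/2+\varepsilon$ is NP-hard on unweighted complete graphs. Under the randomized Exponential Time Hypothesis (ETH), it cannot be attained in time $2^{|L|^{1-\delta}}\mathrm{poly}(n)$, nor in polynomial time when $|L|\le(\log n)^{1+\delta}$ (Theorem 3.3).

The first result contains the main new ideas. The other two adapt established techniques.

### 1.3 Related work

Work on chromatic correlation clustering has concentrated on minimization. The ratio 4 of [2] has been improved several times, and Lee, Fan and Lee [19] obtain $18/11+\varepsilon$. Such bounds give no constant ratio for maximization. For maximizing agreements with one color on general graphs, Swamy [22] obtained $0.7666$, and García-Soriano and Miyauchi [13] recently obtained $0.7818$.

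Without $\lambda$-edges, Max-CCC is maximum edge-colored clustering [3], for which Crane et al. [10] give the ratio $154/405$. If colors are viewed as bidders, this case is also a combinatorial auction with pairwise complements, and the algorithm of Abraham et al. [1] gives $1/2$. Taking the better of that solution and the partition into singletons gives $1/3$ for Max-CCC. We know of no better earlier bound. General binary constraint problems have no approximation ratio independent of the alphabet size unless P = NP [21]; see [17] for algorithms.

Our rounding builds on the correlated sampling of Kleinberg and Tardos [18], in its exponential-clock form [8]. Barak et al. [5] combined correlated sampling with Gaussian distributions derived from semidefinite vectors to round repeated unique games. The joint law of our shared clocks comes from extreme value theory [7, 15], and the harmonic overlap in our analysis appears in the Poisson matching lemma [20]. The new ingredients are the division of each clock into a shared and a private part, and the two-sided analysis that this division makes possible.

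The scheme for few colors follows the sampling method of Goldreich, Goldwasser and Ron [14], with a multiplicative error estimate. The hardness proof uses the set systems of Feige [11] and of Feige, Lovász and Tetali [12]. Cardinal and Dumeunier [9] derived from these systems a factor-2 hardness for maximizing the sum of squared part sizes in a cover. Our factor 2 has the same source. We transfer it to complete graphs with few colors.

## 2. ALGORITHMS

We first present the algorithm for Max-Potts and then the scheme for few colors.

### 2.1 An optimal approximation via smooth clocks

**The relaxation.** The variable $x_v^c$ stands for the event $\ell(v)=c$, and $y_{uv}^c$ stands for the event $\ell(u)=\ell(v)=c$. For each label $c$, let $M^c$ be the symmetric matrix indexed by $\{0\}\cup V$ with

$$M^c_{00}=1,\qquad M^c_{0v}=M^c_{vv}=x_v^c,\qquad M^c_{uv}=y_{uv}^c.$$

We use the following semidefinite program (SDP):

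$$\text{maximize}\quad\sum_{v,c}w_v^cx_v^c+\sum_{uv,c}w_{uv}^cy_{uv}^c+\sum_{uv}w_{uv}^{\ne}\Big(1-\sum_cy_{uv}^c\Big)$$

$$\begin{aligned}\text{subject to}\quad&(1)\quad \textstyle\sum_c x_v^c=1&&\forall\,v\\&(2)\quad\max\{0,x_u^c+x_v^c-1\}\le y_{uv}^c\le\min\{x_u^c,x_v^c\}&&\forall\,u\ne v,\ \forall\,c\\&(3)\quad M^c\succeq0&&\forall\,c\end{aligned}$$

Every labeling gives a feasible solution of the same value.

Call $c$ *light* for $v$ if $0<x_v^c<1/2$. The Schur complement of the entry $M^c_{00}$ is positive semidefinite. Hence the nodes for which $c$ is light have unit vectors $e_v^c\in\mathbb R^n$ with

$$\langle e_u^c,e_v^c\rangle=\frac{y_{uv}^c-x_u^cx_v^c}{\sqrt{x_u^c(1-x_u^c)\,x_v^c(1-x_v^c)}}.\tag{4}$$

When $c$ is light for $v$, define

$$o_v^c=\frac{x_v^c}{1-x_v^c},\qquad\beta_v^c=o_v^c(1-o_v^c),\qquad P_v^c(g)=\beta_v^c\exp\big(\sqrt2\,\langle g,e_v^c\rangle-1\big).$$

Otherwise, set $\beta_v^c=0$ and $P_v^c\equiv0$. Since $o(1-o)\le o/(1+o)$, we always have $\beta_v^c\le x_v^c$. For a standard Gaussian vector $g\in\mathbb R^n$, we have $\mathbb E\,P_v^c(g)=\beta_v^c$.

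**The algorithm.** Each node $v$ has a clock of rate $x_v^c$ for each label $c$, and it takes the label whose clock rings first. A part $\beta_v^c$ of this rate comes from a stream of proposals shared by all nodes. Each node receives each proposal at its own speed, which varies smoothly with $e_v^c$. The rest of the rate is private. Below, a clock of rate zero never rings, and division by zero gives $\infty$.

**Algorithm 1** Smooth-Clocks

**Input:** A feasible solution $(x,y)$ of the SDP
**Output:** A labeling $\ell:V\to Q$

1. For each $c\in Q$ independently:
   - Draw the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process, and independent standard Gaussian vectors $g_1,g_2,\ldots$
   - For each $v$, draw an independent exponential variable $E_v^c$ of rate $x_v^c-\beta_v^c$.
   - For each $v$, set $T_v^c\leftarrow\min\{E_v^c,\ \inf_i\Gamma_i/P_v^c(g_i)\}$.
2. For each $v$, set $\ell(v)\leftarrow\operatorname{argmin}_cT_v^c$.

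Two considerations guide this design. First, a random hyperplane separates vectors of correlation $1-\gamma$ with probability of order $\sqrt\gamma$, although the relaxation gives up only order $\gamma$. Smooth speeds avoid this loss. Second, two nodes that split evenly between two labels already collide half of the time when they choose independently. No positive correlation can be afforded there, so the shared rate vanishes at $x_v^c=1/2$.

We analyze the infinite process first and truncate it in Theorem 2.7.

#### 2.1.1 Analysis

Fix distinct nodes $u,v$. With expectations over a standard Gaussian $g$, and with $0/0=0$, define

$$\Lambda_c(s,t)=\mathbb E\min\{sP_u^c,\,tP_v^c\},\qquad\kappa_c=\mathbb E\,\frac{P_u^cP_v^c}{P_u^c+P_v^c}.$$

The minimum of independent exponential variables with means $p$ and $p'$ has mean $pp'/(p+p')$. Therefore,

$$\int_0^\infty\!\!\int_0^\infty e^{-s-t}\Lambda_c(s,t)\,ds\,dt=\kappa_c.\tag{5}$$

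We first express both pairwise guarantees through the *overlaps* $\kappa_c$. We then bound each overlap from below and from above.

LEMMA 2.1. *We have $\Pr[\ell(v)=c]=x_v^c$. Moreover, for $s,t\ge0$,*

$$S_c(s,t):=\Pr[T_u^c>s,\ T_v^c>t]=\exp\big(-x_u^cs-x_v^ct+\Lambda_c(s,t)\big).$$

PROOF. The number of indices $i$ with $\Gamma_i\le\max\{sP_u^c(g_i),tP_v^c(g_i)\}$ is Poisson with mean

$$\mathbb E\max\{sP_u^c,tP_v^c\}=\beta_u^cs+\beta_v^ct-\Lambda_c(s,t).$$

Multiplying the probability that there is no such index by the survival probabilities of the two private clocks gives the formula. In particular, $T_v^c$ is exponential with rate $x_v^c$. The clocks of $v$ are independent across labels and their rates sum to 1, which gives the first claim. □

LEMMA 2.2. *The following bounds hold:*

$$\Pr[\ell(u)=\ell(v)=c]\ \ge\ x_u^cx_v^c+(1-x_u^c)(1-x_v^c)\,\kappa_c,\tag{6}$$

$$\Pr[\ell(u)=\ell(v)]\ \le\ \sum_c\big(x_u^cx_v^c+(2-x_u^c-x_v^c)\,\kappa_c\big).\tag{7}$$

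PROOF. We start with (6). If $x_u^c$ or $x_v^c$ is 0 or 1, then $\kappa_c=0$ and Lemma 2.1 gives equality.

Otherwise, let $R_u,R_v$ be fresh independent exponential variables of rates $1-x_u^c$ and $1-x_v^c$. Condition on $(T_u^c,T_v^c)=(s,t)$. Both nodes then take $c$ with probability

$$\prod_{d\ne c}S_d(s,t)\ge e^{-(1-x_u^c)s-(1-x_v^c)t}.$$

So the left side of (6) is at least $\Pr[T_u^c\le R_u,\ T_v^c\le R_v]$. By inclusion-exclusion,

$$\Pr[T_u^c\le s,\ T_v^c\le t]=(1-e^{-x_u^cs})(1-e^{-x_v^ct})+e^{-x_u^cs-x_v^ct}\big(e^{\Lambda_c(s,t)}-1\big).$$

Integrate this against the density of $(R_u,R_v)$. The first term gives $x_u^cx_v^c$. By $e^\Lambda-1\ge\Lambda$ and (5), the second gives at least $(1-x_u^c)(1-x_v^c)\kappa_c$.

We turn to (7). Define

$$A_c(s,t)=\mathbb E\big[P_u^c\,\mathbf 1\{sP_u^c<tP_v^c\}\big],\qquad A'_c(s,t)=\mathbb E\big[P_v^c\,\mathbf 1\{tP_v^c<sP_u^c\}\big].$$

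Then $0\le A_c\le x_u^c$ and $0\le A'_c\le x_v^c$. For independent unit exponentials $s,t$ and constants $p,p'>0$, the event $sp<tp'$ has probability $p'/(p+p')$. Hence both $A_c$ and $A'_c$ integrate to $\kappa_c$ against $e^{-s-t}$.

Since $\Lambda_c(s,t)=\int_0^sA_c(s',t)\,ds'$, differentiating $S_c$ gives

$$\Pr[T_u^c\in ds,\ T_v^c>t]=(x_u^c-A_c(s,t))\,S_c(s,t)\,ds,$$

and the symmetric formula holds for $v$.

Now take labels $c\ne d$, and condition on the independent variables $T_u^c=s$ and $T_v^d=t$. We have $\ell(u)=c$ and $\ell(v)=d$ exactly when all other clocks of $u$ exceed $s$ and all other clocks of $v$ exceed $t$. By independence across labels,

$$\Pr[\ell(u)=c,\ \ell(v)=d]=\iint(x_u^c-A_c)(x_v^d-A'_d)\prod_{j\in Q}S_j(s,t)\,ds\,dt.$$

The first two factors are nonnegative, and the product over $j$ is at least $e^{-s-t}$. We substitute this bound, expand, and drop the nonnegative term $A_cA'_d$. This gives

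$$\Pr[\ell(u)=c,\ \ell(v)=d]\ge x_u^cx_v^d-x_v^d\kappa_c-x_u^c\kappa_d.$$

Summing over all $c\ne d$ and using (1) proves (7). □

The rest of the analysis concerns one label at a time, so we omit $c$. Suppose that the label is light for both nodes. Write $a=o_u$ and $b=o_v$, where by symmetry $0<b\le a<1$. Put

$$\rho=\langle e_u,e_v\rangle,\qquad\gamma=1-\rho,\qquad\Delta=(1+a)(1+b).$$

The definitions and (4) give

$$\begin{gathered}\Delta x_ux_v=ab,\qquad\Delta(1-x_u)(1-x_v)=1,\\ \Delta(x_u+x_v)=a+b+2ab,\qquad\Delta y_{uv}=ab+\rho\sqrt{ab}.\end{gathered}\tag{8}$$

The constraints $0\le y_{uv}\le x_v$ become

$$-\sqrt{ab}\le\rho\le\sqrt{b/a}.\tag{9}$$

LEMMA 2.3. *For every label, $x_ux_v+(1-x_u)(1-x_v)\kappa\ge y_{uv}/2$.*

PROOF. If one of $x_u,x_v$ is zero or at least $1/2$, then $x_ux_v\ge\min\{x_u,x_v\}/2\ge y_{uv}/2$. So assume that the label is light for both nodes.

Write $\tau=\sqrt{b/a}$ and $\rho=\tau r$, so that $r\le1$ by (9). By (8), the claim is $\kappa\ge b(r-a)/2$. We may therefore assume that $r>a$. Set

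$$R=\frac{r-a}{1-b},\qquad z=\frac{r-a}{1-a}.$$

Then $0<R\le z\le r\le1$, and the claim reads $\kappa\ge\beta_vR/2$.

Let $\sigma(t)=1/(1+e^{-t})$, so that $\kappa=\mathbb E[P_v\,\sigma(\ln(P_u/P_v))]$. Weighting the Gaussian measure by $P_v/\beta_v$ shifts its mean to $\sqrt2\,e_v$. Thus, for a standard normal variable $Z$,

$$\kappa=\beta_v\,\mathbb E\,\sigma(\mu+2\sqrt\gamma\,Z),\qquad\text{where }\mu=\ln(\beta_u/\beta_v)-2\gamma.$$

Consider the identity

$$\sigma(\mu+t)+\sigma(\mu-t)=1+\frac{\sinh\mu}{\cosh\mu+\cosh t}.$$

Its right side is at least 1 if $\mu\ge0$, and it is minimized at $t=0$ if $\mu<0$. Since $Z$ is symmetric, it follows that

$$\kappa\ge\beta_v\min\{1/2,\ \sigma(\mu)\}.$$

As $R\le1$, it remains to prove $\sigma(\mu)\ge R/2$, or equivalently $e^\mu\ge R/(2-R)$. We have

$$\gamma=1-\tau r\le(1-\tau)+(1-r)\le-\ln\tau+(1-z).$$

Also, $e^{-2t}\ge(1-t)/(1+t)$ for $0\le t<1$. Taking $t=1-z$ gives $e^{-2\gamma}\ge\tau^2z/(2-z)$. Consequently,

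$$e^\mu\ \ge\ \frac{a(1-a)}{b(1-b)}\cdot\frac ba\cdot\frac z{2-z}\ =\ \frac R{2-z}\ \ge\ \frac R{2-R}.\qquad\square$$

For the upper bound on the overlap, we need some elementary estimates. For $\gamma\ge0$, let

$$B(\gamma)=\frac{e^{-\gamma/2}}6\Big(1+\frac5{\sqrt{1+\gamma}}\Big).$$

OBSERVATION 2.4. *The following inequalities hold:*

*(a) $1/\cosh t\le(1+5e^{-t^2/2})/6$ for all real $t$;*

*(b) $\gamma B(\gamma)\le1/2$ for all $\gamma\ge0$;*

*(c) $B(\gamma)\le1-\gamma/2$ for $0\le\gamma\le1$.*

PROOF. (a) Put $z=t^2/2$ and $q=1+z+z^2/6$, so that $q\le\cosh t$. It suffices to show that $5q\ge e^z(6-q)$. The coefficient of $z^j/j!$ in $e^z(6-q)$ is $5-j-j(j-1)/6$, which is negative for $j\ge4$. Keeping the terms up to $j=5$ gives

$$\begin{aligned}5q-e^z(6-q)&\ge z-\frac{z^2}2-\frac{z^3}6+\frac{z^4}{24}+\frac{z^5}{36}\\&=z\left[\frac{(z^2-3)^2}{36}+\frac{(z-2)^2(z+4)}{24}+\frac1{12}\right]\ge0.\end{aligned}$$

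(b) The function $\gamma e^{-\gamma/2}$ is maximized at $\gamma=2$, where it is less than $0.736$. The function $\gamma e^{-\gamma/2}/\sqrt{1+\gamma}$ has logarithmic derivative $(2-\gamma^2)/(2\gamma(1+\gamma))$. It is therefore maximized at $\gamma=\sqrt2$, where it is less than $0.449$. Finally, $0.736+5\cdot0.449<3$.

(c) The function $B$ is a product of positive, decreasing, convex functions, so it is convex. We have $B(0)=1$, and $B(1)\le1/2$ by (b). □

LEMMA 2.5. *For every label, $x_ux_v+(2-x_u-x_v)\kappa\le y_{uv}/2+(x_u+x_v)/4$.*

PROOF. *Case I: the label is not light for one of the nodes.* Then $\kappa=0$. Let $m=(x_u+x_v)/2\in[0,1]$. We have

$$x_ux_v\le m^2\le m/2+\max\{0,\,m-1/2\}\le m/2+y_{uv}/2.$$

For $m\ge1/2$, the middle inequality is $(m-1)(m-1/2)\le0$. The last inequality follows from (2).

*Case II: the label is light for both nodes.* Multiplying by $2\Delta$ and using (8), the claim becomes

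$$2\kappa\,(2+a+b)\le\frac{a+b}2+\rho\sqrt{ab}.\tag{10}$$

Write $2\kappa=\mathbb E[\sqrt{P_uP_v}/\cosh W]$, where $W=\frac12\ln(P_u/P_v)$. The numerator depends only on $\langle g,e_u+e_v\rangle$, and $W$ depends only on $\langle g,e_u-e_v\rangle$. These are independent, because $e_u$ and $e_v$ are unit vectors.

The numerator has mean $\sqrt{\beta_u\beta_v}\,e^{-\gamma/2}$. The variable $W$ is Gaussian with variance $\gamma$, so $\mathbb E\,e^{-W^2/2}\le(1+\gamma)^{-1/2}$, whatever its mean. Observation 2.4(a) now gives

$$2\kappa\le\sqrt{\beta_u\beta_v}\,B(\gamma).$$

Let $h=(a+b)/2$. Since $\sqrt{(1-a)(1-b)}\le1-h$, the left side of (10) is at most $2\sqrt{ab}\,(1-h^2)B(1-\rho)$. The right side is at least $\sqrt{ab}\,(1+\rho)$. So it suffices to prove

$$2(1-h^2)\,B(1-\rho)\le1+\rho.$$

If $\rho\ge0$, this follows from Observation 2.4(c). If $\rho<0$, then $|\rho|\le\sqrt{ab}\le h$ by (9). Hence $1-h^2\le(1+\rho)(1-\rho)$, and Observation 2.4(b) finishes the proof. □

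We can now state the guarantee of the rounding.

THEOREM 2.6. *For every feasible solution of the SDP, all nodes $u\ne v$ and all labels $c$, the output of Smooth-Clocks satisfies*

$$\Pr[\ell(v)=c]=x_v^c,\qquad\Pr[\ell(u)=\ell(v)=c]\ge\frac{y_{uv}^c}2,\qquad\Pr[\ell(u)\ne\ell(v)]\ge\frac12\Big(1-\sum_dy_{uv}^d\Big).$$

PROOF. The first statement is in Lemma 2.1. The second follows from (6) and Lemma 2.3. For the third, (7), Lemma 2.5 and (1) give

$$\Pr[\ell(u)=\ell(v)]\le\sum_d\Big(\frac{y_{uv}^d}2+\frac{x_u^d+x_v^d}4\Big)=\frac12\sum_dy_{uv}^d+\frac12.\qquad\square$$

THEOREM 2.7. *For every $\varepsilon\in(0,1/2)$, Max-Potts has a randomized $(1/2-\varepsilon)$-approximation that runs in time polynomial in the input size and $1/\varepsilon$.*

PROOF. As usual for semidefinite rounding, we suppress the finite precision of real arithmetic. Every single reward can be earned, so OPT is at least the largest reward. We can therefore compute, in polynomial time, a feasible solution of the SDP with value at least $(1-\varepsilon)\mathrm{OPT}$. By Theorem 2.6, the infinite process earns at least half of this value in expectation.

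Set $\theta=\ln(4n/\varepsilon)$ and $H=8n\theta^2/\varepsilon$, and generate only the proposals with $\Gamma_i\le H$. Their expected number is $H|Q|$. The truncation can change the label of a node $v$ only if one of two events occurs:

- All clocks of $v$ exceed $\theta$. This has probability $e^{-\theta}$.
- Some discarded proposal reaches $v$ by time $\theta$. The expected number of such proposals is

$$\sum_c\mathbb E\max\{0,\ \theta P_v^c-H\}\le\frac{\theta^2}{4H}\sum_c\mathbb E(P_v^c)^2=\frac{e^2\theta^2}{4H}\sum_c(\beta_v^c)^2\le\frac{2\theta^2}H.$$

By a union bound over the nodes, the labeling changes with probability at most $\varepsilon/2$. Every labeling has value between 0 and OPT, so the truncation costs at most $\varepsilon\,\mathrm{OPT}/2$ in expectation. □

The encoding in Section 1.1 now gives our result for clustering.

COROLLARY 2.8. *Max-CCC on arbitrary graphs with nonnegative weights has a randomized polynomial-time $(1/2-\varepsilon)$-approximation. The same holds when the input bounds the number of clusters of each color.*

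### 2.2 An approximation scheme for few colors

In this subsection, $G$ is complete and unweighted, and $n\ge2$. All edges of any one color in $L\cup\{\lambda\}$ can be made to agree, by using either a single cluster or singletons. Hence

$$\mathrm{OPT}\ge\binom n2\Big/(|L|+1)\ge\frac{n^2}{8|L|}.\tag{11}$$

Assume that $k=1/\varepsilon$ is an integer and that $k\ge2$. We use the labels $Q=L\times[k]$ and the sample size $s=\lceil8|L|\varepsilon^{-3}\ln|Q|\rceil$.

**Algorithm 2** Sample-and-Label

**Input:** An unweighted complete colored graph
**Output:** A labeling $\ell:V\to Q$

1. Place each node independently in a uniformly random block among $V_1,\ldots,V_k$.
2. For each $i\in[k]$, draw a sequence $R_i$ of $s$ independent uniform nodes of $V$.
3. For each of the $|Q|^{ks}$ ways to guess a label for every sample position, build a labeling as follows. Give each $v\in V_i$ the label that makes the most edges agree between $v$ and the entries of $R_i$ outside $V_i$, counted with multiplicity. Break ties by a fixed order.
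4. Return the best labeling found.

#### 2.2.1 Analysis

An additive sampling estimate would make the exponent quadratic in $|L|$. The following estimate avoids this.

LEMMA 2.9. *For each $c\in Q$, let $\hat m_c$ be the average of $s$ independent Bernoulli variables of mean $m_c$. The averages may depend on one another. Let $\hat c$ maximize $\hat m_c$. Then, for $0<\zeta\le1$,*

$$\max_cm_c\le(1+\zeta)\,\mathbb E\,m_{\hat c}+\frac{\ln|Q|}{\zeta s}.$$

PROOF. Let $D_c=\hat m_c-(1+\zeta)m_c$. Since $e^\zeta-1\le\zeta(1+\zeta)$, we have $\mathbb E\,e^{\zeta sD_c}\le1$. Jensen's inequality then gives $\mathbb E\max_cD_c\le\ln|Q|/(\zeta s)$. Finally,

$$\max_cm_c\le\mathbb E\,\hat m_{\hat c}=(1+\zeta)\,\mathbb E\,m_{\hat c}+\mathbb E\,D_{\hat c}.\qquad\square$$

THEOREM 2.10. *For $0<\varepsilon\le1/2$, Max-CCC on unweighted complete graphs has a randomized $(1-\varepsilon)$-approximation with running time $2^{O(\varepsilon^{-4}|L|\log^2(|L|/\varepsilon))}n^2$. For fixed $\varepsilon,\delta>0$, this is polynomial when $|L|\le(\log n)^{1-\delta}$.*

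PROOF. Give each cluster of an optimal solution a random index in $[k]$, and merge clusters with the same color and index. Agreeing colored edges still agree, and each agreeing $\lambda$-edge still agrees with probability at least $1-\varepsilon$. So some labeling $\ell_0:V\to Q$ has value at least $(1-\varepsilon)\mathrm{OPT}$.

Let $F(\ell)$ count the agreeing edges between different blocks. Then $\mathbb E\,F(\ell_0)\ge(1-\varepsilon)^2\mathrm{OPT}$.

Define $\ell_i$ from $\ell_{i-1}$ by relabeling $V_i$ as in step 3, with the entries of $R_i$ labeled according to $\ell_{i-1}$. One of the algorithm's guesses produces $\ell_k$.

Condition on the blocks and on $\ell_{i-1}$, which are independent of $R_i$. For $v\in V_i$, let $nm_c$ be the number of edges from $v$ to $V\setminus V_i$ that agree if $v$ takes the label $c$. Apply Lemma 2.9 with $\zeta=\varepsilon^2$ and sum over $v\in V_i$. Edges that do not touch $V_i$ are unaffected, so

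$$F(\ell_{i-1})\le(1+\zeta)\,\mathbb E\,F(\ell_i)+|V_i|\,\frac{n\ln|Q|}{\zeta s}.$$

By (11) and the choice of $s$, the last terms sum over $i$ to at most $\varepsilon\,\mathrm{OPT}$. Also, $(1+\zeta)^{-k}\ge1-\varepsilon$. Iterating gives

$$\mathbb E\,F(\ell_k)\ge\big((1-\varepsilon)^3-\varepsilon\big)\mathrm{OPT}\ge(1-4\varepsilon)\mathrm{OPT}.$$

Each guess takes time $O(ns|Q|+n^2)$. Rescaling $\varepsilon$ completes the proof. □

## 3. HARDNESS OF APPROXIMATION

We reduce from *label cover*. An instance is a bipartite graph with sides $U,W$, alphabets $\Sigma_U,\Sigma_W$, and a map $\pi_f:\Sigma_U\to\Sigma_W$ for each edge $f$. A labeling satisfies $f=uw$ if $\pi_f$ maps the label of $u$ to that of $w$.

We use the following theorem of Moshkovitz and Raz [21]. For every constant $\delta_0>0$, there is a polynomial-time reduction from 3SAT formulas of size $N$ to biregular label cover instances of size $N^{1+o(1)}$, with alphabet sizes bounded in terms of $\delta_0$. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a $\delta_0$ fraction can be satisfied.

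By the sparsification lemma [16], the randomized ETH implies that 3SAT has no randomized algorithm with running time $2^{o(N)}$.

### 3.1 A set system

The next lemma is a version of the construction in [11, 12]. We include the proof because we need to control the number of sets.

LEMMA 3.1. *For every constant $\eta\in(0,1/10]$, there are a constant $D$ and a polynomial-time reduction from 3SAT formulas of size $N$ to a set system on a ground set $X$ and an integer $t\le N^{1+o(1)}$, with the following properties.*

*(a) There are at most $Dt$ sets, each of size at most $|X|/t$. Each element lies in at most $D$ sets.*

*(b) If the formula is satisfiable, some $t$ of the sets partition $X$ into equal parts.*

*(c) Otherwise, any $j$ sets cover at most a fraction $1-e^{-j/t}+\eta$ of $X$.*

PROOF. Let $z_0=\ln(1/\eta)$. Choose an integer $r\ge2$ such that $(1-1/r)^{rz}\ge e^{-z}-\eta/2$ for all $z\in[0,z_0]$. Put $K=4rz_0/\eta$ and $\delta_0=\eta/(4r^2K^2)$. Take the label cover instance for this $\delta_0$, and let $t=|U|$ and $D=r|\Sigma_U|$.

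An element of $X$ is a tuple $(w,f_1,\ldots,f_r,\xi)$. Here $w\in W$, each $f_i=u_iw$ is an edge at $w$ (repetitions are allowed), and $\xi:\Sigma_W\to[r]$. For $u\in U$ and $a\in\Sigma_U$, the set $S_{u,a}$ contains this element if some $i$ has $u_i=u$ and $\xi(\pi_{f_i}(a))=i$.

In a uniformly random element, each $u_i$ is uniform in $U$. So each set has density at most $r\cdot\frac1t\cdot\frac1r=\frac1t$, and (a) follows.

Given a satisfying labeling, take the $t$ sets that correspond to the labels of $U$. Every element is covered through the index $i$ that $\xi$ assigns to the label of $w$. Together with the size bound, this proves (b).

For (c), take $j$ sets and let $z=j/t$. We may assume that $z\le z_0$, since otherwise the bound is trivial. Let $I_u$ consist of the labels $a$ for which $S_{u,a}$ was taken. The average size of $I_u$ is $z$. Call $(w,f_1,\ldots,f_r)$ *good* if all the lists $I_{u_i}$ have size at most $K$ and the $r$ projections $\pi_{f_i}(I_{u_i})$ are pairwise disjoint.

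By Markov's inequality, the size condition fails with probability at most $rz_0/K=\eta/4$.

For $i\ne i'$, let $q$ be the probability that both lists have size at most $K$ and their projections meet. Label each $u$ by a random member of $I_u$. Independently, label each $w$ by choosing a random edge $f=u'w$ and projecting a random member of $I_{u'}$. Use arbitrary labels when a list is empty. This satisfies at least a fraction $q/K^2$ of the edges in expectation, so $q\le K^2\delta_0$. Hence a random tuple is good with probability at least $1-\eta/2$.

For a good tuple, a random $\xi$ leaves the element uncovered with probability at least $(1-1/r)^{\sum_i|I_{u_i}|}$. By Jensen's inequality, the uncovered fraction of $X$ is at least

$$(1-1/r)^{rz}-\eta/2\ge e^{-z}-\eta.\qquad\square$$

### 3.2 A complete graph with few colors

Two elements may lie in several common sets, or in none, but each pair of nodes must receive exactly one color. We use inner products to distribute the colors.

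Choose a prime $p\ge Dt/\eta$ with $p=O(t)$, and an integer $m\ge8$. The node set is $X\times\mathbb F_p^m$, so $n=|X|p^m$. There is one color for each set and one *filler* color for each element of $\mathbb F_p$. Thus $|L|\le2p\le N^{1+o(1)}$.

Fix disjoint subsets $J_1,\ldots,J_D\subseteq\mathbb F_p$ of size $\lfloor p/D\rfloor$, and put $\theta=\lfloor p/D\rfloor/p$. Since $\theta\ge1/(2D)$,

$$1/p\le2\eta\theta/t.\tag{12}$$

Fix an order of the sets. Consider distinct nodes $(x,\alpha)$ and $(x',\alpha')$, and let $h=\langle\alpha,\alpha'\rangle\in\mathbb F_p$. If $h\in J_j$ and at least $j$ sets contain both $x$ and $x'$, color the pair by the $j$th such set. Otherwise, give it the filler color $h$.

There are no $\lambda$-edges, so merging clusters of the same color never hurts. We may therefore regard a solution as a coloring of the nodes. Given a coloring, let $\nu_S$ be the fraction of all nodes that have color $S$ and whose first coordinate lies in $S$.

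LEMMA 3.2. *The value* val *of every coloring satisfies*

$$\theta\sum_S\nu_S^2-\frac1p\ \le\ \frac{2\,\mathrm{val}}{n^2}\ \le\ \theta\sum_S\nu_S^2+\frac2p.$$

PROOF. For a nontrivial additive character $\omega$ of $\mathbb F_p$, the matrix with entries $\omega(\langle\alpha,\alpha'\rangle)$ has orthogonal rows and operator norm $p^{m/2}$. Expanding the indicator of $\langle\alpha,\alpha'\rangle=h$ in characters shows that, for all $Y,Y'\subseteq\mathbb F_p^m$,

$$\Big|\,\#\{(\alpha,\alpha')\in Y\times Y':\langle\alpha,\alpha'\rangle=h\}-|Y||Y'|/p\,\Big|\le p^{3m/2}.$$

We count ordered agreeing pairs, applying this estimate to each color and each ordered pair $(x,x')$. A set color $S$ has main term $\theta\nu_S^2n^2$. A filler color used on $n_h$ nodes is bounded above with main term $n_h^2/p$, and these terms sum to at most $n^2/p$.

The error for each color, including the removal of pairs of identical nodes, is at most

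$$|X|^2p^{1+3m/2}+n\le(p+1)\,n^2p^{-m/2}.$$

There are at most $2p$ colors, $m\ge8$ and $p\ge10$, so the total error is at most $n^2/p$. □

THEOREM 3.3. *Fix $\varepsilon,\delta\in(0,1/2)$, and consider Max-CCC on unweighted complete graphs.*

*(a) Approximating within $1/2+\varepsilon$ is NP-hard. In particular, no randomized polynomial-time algorithm attains this ratio unless NP ⊆ BPP.*

*(b) Under the randomized ETH, this ratio cannot be attained in time $2^{|L|^{1-\delta}}\mathrm{poly}(n)$. Nor can it be attained in polynomial time on instances with $|L|\le(\log_2n)^{1+\delta}$.*

PROOF. If the formula is satisfiable, color the nodes according to the partition in Lemma 3.1(b). Then $\sum_S\nu_S^2=1/t$. Lemma 3.2 and (12) give

$$2\,\mathrm{OPT}/n^2\ge(1-2\eta)\,\theta/t.$$

Suppose that the formula is unsatisfiable, and take any coloring. Sort the values $\nu_S$ as $\nu_1\ge\nu_2\ge\cdots$, and pad the sequence with zeros. Let $q_i=e^{-(i-1)/t}-e^{-i/t}$. Lemma 3.1 gives $\nu_1\le1/t$ and $\sum_{i\le j}(\nu_i-q_i)\le\eta$ for all $j$. Summation by parts yields

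$$\sum_i\nu_i(\nu_i-q_i)=\sum_j(\nu_j-\nu_{j+1})\sum_{i\le j}(\nu_i-q_i)\le\eta/t.$$

Moreover, $\nu_iq_i\le(\nu_i^2+q_i^2)/2$ and $\sum_iq_i^2=\tanh(1/(2t))\le1/(2t)$. It follows that $\sum_i\nu_i^2\le(1/2+2\eta)/t$. By Lemma 3.2 and (12),

$$2\,\mathrm{OPT}/n^2\le(1/2+6\eta)\,\theta/t.$$

For small enough $\eta$, the ratio of the two bounds is less than $1/2+\varepsilon/2$. A $(1/2+\varepsilon)$-approximation then decides the formula, after a constant number of repetitions if it is randomized.

With $m=8$, the reduction takes polynomial time, which proves (a). Since $|L|\le N^{1+o(1)}$, a running time of $2^{|L|^{1-\delta}}\mathrm{poly}(n)$ would be $2^{o(N)}$. This proves the first part of (b).

For the second part, take $m=\max\{8,\lceil|L|^{1/(1+\delta)}\rceil\}$. Then $\log_2n\ge m$, so $|L|\le(\log_2n)^{1+\delta}$. Also, $n=\mathrm{poly}(N)\,p^m=2^{o(N)}$. A running time polynomial in $n$ would therefore again be $2^{o(N)}$. □

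## 4. CONCLUSIONS

Unless NP ⊆ BPP, both Max-CCC and Max-Potts have approximation threshold $1/2$. The hard instances are complete and unweighted and have no negative edges. The algorithm shows that negative edges, missing edges, weights and per-color cluster budgets cause no further loss. On unweighted complete graphs, and under the randomized ETH, the threshold of Max-CCC drops from 1 to $1/2$ at $(\log n)^{1\pm o(1)}$ colors.

These results do not improve the ratio for minimizing disagreements, whose threshold remains open. It would also be useful to attain the ratio $1/2-\varepsilon$ in nearly linear time.
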